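\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}

\begin{document}

\title{\Large\textbf{Cumulants, Partitions, and the Number of Moment Conditions in P\'olya's Characterization of the Normal Distribution}}
\author{Claude}
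\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent copies of a random variable $X$, and let $R=(R_1,\ldots,R_n)$ be an independent vector of coefficients with all moments finite and $\P(R_1\cdots R_n\neq0)>0$. Bagyan and Richards (2026) generalized P\'olya's characterization by means of a functional equation modeled on the $n$th joint cumulant. For mutually independent coefficients, they proved that a solution $X$ is normal if its characteristic function is analytic and its even moments satisfy $n-2$ conditions.

We remove the assumptions of analyticity and of independent coefficients: every solution is symmetric, sub-Gaussian, and determined by its first $n-1$ even moments. For each $n\ge3$, we then show that the number of moment conditions needed is one in the best case and $n-2$ in the worst case.

Suppose that the $R_m$ are non-zero multiples of independent, identically distributed variables whose moments grow sufficiently fast. This hypothesis excludes light tails, but it holds on a dense $G_\delta$ subset of the laws with all moments finite. Then the solutions are exactly the mixtures of two centered normal laws whose weight is a zero of the $n$th Bernoulli cumulant, and the fourth-moment condition alone implies normality. By contrast, for an explicit vector of Rayleigh coefficients, no $n-3$ conditions suffice, whatever their orders.
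\end{abstract}

\section{Introduction}

A theorem of P\'olya \cite{Polya} identifies the centered normal laws as the only laws of finite variance for which two independent observations satisfy $\sqrt2X_1\eqdist X_1+X_2$. Linnik \cite{Linnik} developed it into a theory of identically distributed linear forms, accounts of which are given by Kagan, \textit{et al.}~\cite{KLR} and Bryc \cite{Bryc}. Forms with random coefficients were studied by Zinger and Linnik \cite{ZL}, Zinger, \textit{et al.}~\cite{ZKM}, Kakosyan, \textit{et al.}~\cite{KKM}, and Klebanov \cite{Klebanov}. In particular Avksent'ev \cite{Av}, assuming that the odd moments of $X_1$ vanish, characterized normality by the equation
\begin{equation}\label{eq:classical}
(R_1^2+\cdots+R_n^2)^{1/2}X_1\eqdist R_1X_1+\cdots+R_nX_n.
\end{equation}

Bagyan and Richards \cite{BR} recently introduced a higher-order analog of \eqref{eq:classical}. Let $X_1,\ldots,X_n$ be independent copies of $X$, independent of $R=(R_1,\ldots,R_n)$. Let $\Pi_n$ be the set of partitions of $[n]=\{1,\ldots,n\}$. For a partition $\nu$ with $|\nu|$ blocks, put
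$$
c_\nu=(-1)^{|\nu|-1}(|\nu|-1)!,\qquad
W_\nu=\sum_{B\in\nu}\Big(\sum_{m\in B}R_m^2\Big)^{1/2}X_{\min(B)}.
$$
The $c_\nu$ are the coefficients that express a joint cumulant in terms of moments \cite{McC}. We call $X$, or its law, a \textit{solution} if
\begin{equation}\label{eq:main}
\sum_{\nu\in\Pi_n}c_\nu\E\exp(\ii tW_\nu)=0,\qquad t\in\R.
\end{equation}
For $n=2$ this is \eqref{eq:classical} with coefficients $|R_m|$. Our concern is the case $n\ge3$, where more than two laws are involved and non-normal solutions appear.

Write
\begin{equation}\label{eq:alpha}
\alpha_0=1,\qquad \alpha_j=\frac{\E(X^{2j})}{(2j-1)!!},\quad j\ge1,
\end{equation}
so that $\alpha_j=v^j$ for the normal law $\cN(0,v)$. The main result of \cite{BR}, their Theorem 2.1, assumes that $X$ has an analytic characteristic function and that the $R_m$ are mutually independent, non-trivial, and have all moments finite. It asserts that a solution is symmetric, and that it is normal if
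\begin{equation}\label{eq:side}
\alpha_j=\alpha_1^j,\qquad j=2,\ldots,n-1.
\end{equation}
For odd $n$, \cite[Theorem 4.1]{BR} also exhibits solutions that are equal mixtures of two normal laws. We know of no other work on \eqref{eq:main} for $n\ge3$. These results leave open whether analyticity is needed, what the other solutions are, and how many of the $n-2$ conditions \eqref{eq:side} are required.

The article is organized around these three questions. In Section \ref{sec:reg}, we prove the theorem of \cite{BR} with no regularity assumption on $X$, and we allow dependent coefficients, still with all moments finite. In Section \ref{sec:one}, we find all solutions for a class of heavy-tailed coefficients. For that class, \eqref{eq:side} may be replaced by the single condition $\E(X^4)=3(\E X^2)^2$, however large $n$ is. In Section \ref{sec:all}, we show that no reduction of \eqref{eq:side} is valid for all coefficients: for certain Rayleigh coefficients, a non-normal solution can share any $n-2$ prescribed even moments with $\cN(0,1)$. Section \ref{sec:end} describes the cases that remain open.

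Several ingredients come from earlier work. The partition identities, the induction on odd moments, and the recurrence for even moments are from \cite{BR}. The integral in Lemma \ref{lem:D} is used there at half-integers, following Ressel \cite{Ressel}. The idea of controlling the existence of moments through the real zeros of an exponential sum is Linnik's \cite{Linnik}. In Section \ref{sec:all} we continue a power series by means of a multiplication equation, in the manner of Poincar\'e \cite{Poincare}.

\section{The characterization without regularity conditions}\label{sec:reg}

We call $R$ \textit{admissible} if all its moments are finite and $\P(R_1\cdots R_n\ne0)>0$. Its components need not be independent. We put $S_m=R_m^2$ and $\N=\{1,2,\ldots\}$. For any vector $u$ and $B\subseteq[n]$ we write $u_B=\sum_{m\in B}u_m$, and $|\bj|$ is the sum of the entries of a multi-index $\bj$. The characteristic function of $X$ is $\psi$, and $\cN(0,0)$ is the point mass at $0$. The letter $C$ denotes constants that may change from line to line.

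If $X$ is centered normal then all the $W_\nu$ have the same law, so $X$ is a solution because $\sum_\nu c_\nu=0$. In the converse direction we have the following result.

\begin{theorem}\label{thm:reg}
Let $n\ge2$, let $R$ be admissible, and let $X$ be any real random variable that satisfies \eqref{eq:main}. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item All moments of $X$ are finite.
\item $X$ is symmetric, and $\E e^{tX}\le\exp\big(C_nt^2\E(X^2)\big)$ for all $t\in\R$, where $C_n$ depends only on $n$.
\item Among the solutions for the given $R$, the law of $X$ is determined by $\alpha_1,\ldots,\alpha_{n-1}$. In particular, $X$ is normal if and only if \eqref{eq:side} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
The Maclaurin coefficients used in \cite{BR} are $a_j=(-1/2)^j\alpha_j$, so their conditions $a_j=a_1^j$ are \eqref{eq:side}. The coefficient vectors considered there are admissible. Thus Theorem \ref{thm:reg} contains the converse statements of \cite[Theorem 2.1]{BR}, and part (ii) turns their hypothesis of analyticity into a conclusion.
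\end{remark}

\subsection{Preliminaries}

We use the following identities, found in \cite[Lemma 2.4]{BR} and its proof. For a finite set $A$ with set of partitions $\Pi(A)$, and for any function $h$ on the non-empty subsets of $[n]$,
\begin{equation}\label{eq:mob}
\sum_{\pi\in\Pi(A)}(-1)^{|\pi|}|\pi|!=(-1)^{|A|},\qquad
\sum_{\nu\in\Pi_n}c_\nu\sum_{B\in\nu}h(B)=\sum_{\emptyset\ne A\subseteq[n]}(-1)^{n-|A|}h(A).
\end{equation}
Also, as in \cite[Lemma 2.6]{BR},
\begin{equation}\label{eq:zero}
\sum_{\nu\in\Pi_n}c_\nu\prod_{B\in\nu}h(u_B)=0\qquad\text{if $h(0)=1$ and some $u_m=0$.}
\end{equation}
Indeed, the $k+1$ extensions of a $k$-block partition of $[n]\setminus\{m\}$ give the same product, and their coefficients total $k(-1)^{k-1}(k-1)!+(-1)^kk!=0$.

For a complex sequence $\alpha$ with $\alpha_0=1$, define
$$
K_\alpha(\bj)=\sum_{\nu\in\Pi_n}c_\nu\prod_{B\in\nu}\alpha_{j_B},\qquad
b(\bj)=\E\prod_{m=1}^n\frac{S_m^{j_m}}{j_m!}>0,
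$$
and consider the recurrence
\begin{equation}\label{eq:rec}
\sum_{\bj\in\N^n,\ |\bj|=j}K_\alpha(\bj)\,b(\bj)=0,\qquad j\ge n.
\end{equation}

By \eqref{eq:zero} with $h(u)=\psi(tu^{1/2})$, the event $\{R_1\cdots R_n=0\}$ contributes nothing to \eqref{eq:main}. Conditioning on its complement multiplies \eqref{eq:main} and \eqref{eq:rec} by a positive constant. For the rest of this section we therefore assume that every $S_m>0$ almost surely.

\begin{lemma}\label{lem:rec}
Any complex numbers $\alpha_1,\ldots,\alpha_{n-1}$ extend uniquely to a sequence satisfying \eqref{eq:rec}, and each $\alpha_j$ is a real polynomial in these initial values. If $L=\max_{1\le j<n}|\alpha_j|^{1/j}$ and $c_*=\sum_{|\nu|\ge2}|c_\nu|$, then
$$
|\alpha_j|\le c_*^{\,j-1}L^j,\qquad j\ge1.
$$
\end{lemma}

\begin{proof}
Equation \eqref{eq:rec} says that $-\alpha_j$ is a weighted average, over $\bj$, of the sums $\sum_{|\nu|\ge2}c_\nu\prod_B\alpha_{j_B}$, in which $1\le j_B<j$. This proves the first assertion. The bound is clear for $j<n$, since $c_*\ge1$. For $j\ge n$, induction gives
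$|\alpha_j|\le\sum_{|\nu|\ge2}|c_\nu|\,c_*^{\,j-|\nu|}L^j\le c_*^{\,j-1}L^j$.
\end{proof}

\begin{lemma}\label{lem:D}
The function
$$
D(z)=\E\sum_{\emptyset\ne A\subseteq[n]}(-1)^{n-|A|}S_A^z
$$
is holomorphic for $\Re z>0$. Its positive real zeros are $1,\ldots,n-1$, and they are simple.
\end{lemma}

\begin{proof}
Holomorphy follows from the finiteness of the moments of $R$. For $\Re z>n$, repeated integration gives
$$
D(z)=z(z-1)\cdots(z-n+1)\,\E\int_0^{S_1}\!\!\cdots\int_0^{S_n}(t_1+\cdots+t_n)^{z-n}\dd t_n\cdots\dd t_1.
$$
For real $z>0$, the multiple integral is positive and at most $S_{[n]}^z/(z\,(n-1)!)$. Hence its expectation is holomorphic for $\Re z>0$ and positive on $(0,\infty)$, and the formula extends to that half-plane.
\end{proof}

By uniqueness of Fourier transforms, \eqref{eq:main} implies that
\begin{equation}\label{eq:test}
\sum_{\nu\in\Pi_n}c_\nu\E g(W_\nu)=0
\end{equation}
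whenever these expectations exist. We write $Y_B=S_B^{1/2}X_{\min(B)}$, so that $W_\nu=\sum_{B\in\nu}Y_B$.

\begin{lemma}\label{lem:mom}
Let $X$ be a solution with $\E|X|^{2k-1}<\infty$, where $k\in\N$. Then the odd moments of $X$ of order at most $2k-1$ vanish. If $k<n$ then
\begin{equation}\label{eq:cancel}
\sum_{\nu\in\Pi_n}c_\nu\E\Big(W_\nu^{2k}-\sum_{B\in\nu}Y_B^{2k}\Big)=0.
\end{equation}
If all moments of $X$ are finite then the sequence \eqref{eq:alpha} satisfies \eqref{eq:rec}.
\end{lemma}

\begin{proof}
Let $l\le2k-1$ be odd, and suppose that the lower odd moments vanish. Then $\E W_\nu^l=\sum_B\E Y_B^l$, so \eqref{eq:mob} and \eqref{eq:test} give $D(l/2)\E X^l=0$. By Lemma \ref{lem:D}, $\E X^l=0$.

Suppose next that $\E X^{2k}<\infty$. Expand $W_\nu^{2k}$, discard the terms containing odd powers, and then expand the powers of each $S_B$. Since $\E X^{2i}=\alpha_i(2i)!/(2^ii!)$, we obtain
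\begin{equation}\label{eq:expand}
\E W_\nu^{2k}=\frac{(2k)!}{2^k}\sum_{\substack{j_1,\ldots,j_n\ge0\\|\bj|=k}}b(\bj)\prod_{B\in\nu}\alpha_{j_B}.
\end{equation}
Multiply by $c_\nu$ and sum over $\nu$. By \eqref{eq:zero}, the multi-indices with a zero entry drop out, and \eqref{eq:rec} follows.

If we know only that $\E|X|^{2k-1}<\infty$, then $W_\nu^{2k}-\sum_BY_B^{2k}$ is still integrable. Its expectation is the right-hand side of \eqref{eq:expand} with $\alpha_k$ replaced by $0$. For $k<n$ every multi-index has a zero entry, so \eqref{eq:zero} gives \eqref{eq:cancel}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reg}}

\noindent\textbf{Proof of Theorem \ref{thm:reg}(i)}:
We first show that some moment of positive order is finite. By dominated convergence, there is $s\in(0,1]$ with $\sum_{A\ne\emptyset}\E|S_A^{s/2}-1|\le\frac12$. For $T>0$ let $g(x)=\min(|x|^s,T)$. Then $|g(rx)-g(x)|\le|r^s-1|\,g(x)$ for $r>0$. Since $\sum_{A\ne\emptyset}(-1)^{n-|A|}=(-1)^{n-1}$, it follows from \eqref{eq:mob} that
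$$
\Big|\sum_\nu c_\nu\sum_{B\in\nu}\E g(Y_B)\Big|\ge\tfrac12\E g(X).
$$
The function $g$ is even and subadditive. Comparing $W_\nu$ with its summand of largest modulus, we obtain
$$
\Big|g(W_\nu)-\sum_{B\in\nu}g(Y_B)\Big|\le2\sum_{B\ne B'}\min\{g(Y_B),g(Y_{B'})\}.
$$
Moreover, $g(Y_B)\le(1+S_{[n]}^{s/2})\,g(X_{\min(B)})$. Hence \eqref{eq:test} yields $\E g(X)\le C\E\min\{g(X_1),g(X_2)\}$, with $C$ independent of $T$. In terms of $q(u)=\P(|X|^s>u)$, this reads
$$
\int_0^Tq(u)\dd u\le C\int_0^Tq(u)^2\dd u.
$$
Choose $u_0$ with $Cq(u_0)\le\frac12$. The right-hand side is at most $Cu_0+\frac12\int_0^Tq$. Letting $T\to\infty$, we get $\E|X|^s\le2Cu_0$.

Thus $\beta=\sup\{x>0:\E|X|^{2x}<\infty\}$ is positive. Suppose that $\beta<\infty$. The function $M(z)=\E|X|^{2z}$, with $0^{2z}=0$, is holomorphic for $0<\Re z<\beta$. Landau's theorem states that the Laplace transform of a positive measure is singular at the real point of its abscissa of convergence \cite[Chapter II, Theorem 5b]{Widder}. Hence $M$ has no holomorphic extension to a neighborhood of $\beta$. We obtain a contradiction by constructing one.

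Let $\theta=\min(1,\beta)$, let $|z-\beta|<\theta/4$, and put $\sigma=2\Re z$. Then $0<\sigma-\theta<2\beta-\theta/2$. Define
$$
\Lambda_\nu(z)=|W_\nu|^{2z}-\sum_{B\in\nu}|Y_B|^{2z}.
$$
This vanishes unless at least two of the $Y_B$ are non-zero. In that case, let $y\ge y'>0$ be the two largest of the $|Y_B|$. If $y\le2ny'$ then $|\Lambda_\nu(z)|\le Cy'^{\,\sigma}$. Otherwise $\big||W_\nu|-y\big|\le ny'\le y/2$, and the mean value inequality gives $|\Lambda_\nu(z)|\le C(y^{\sigma-1}y'+y'^{\,\sigma})$. In both cases,
$$
|\Lambda_\nu(z)|\le Cy^{\sigma-\theta}y'^{\,\theta}\le C\sum_{B\ne B'}\big(1+|Y_B|^{2\beta-\theta/2}\big)|Y_{B'}|^\theta,
$$
with $C$ independent of $z$. The last expression is integrable, because distinct blocks involve independent copies of $X$. Therefore $\Xi(z)=\sum_\nu c_\nu\E\Lambda_\nu(z)$ is holomorphic on the disc $|z-\beta|<\theta/4$.

On the part of this disc where $\Re z<\beta$, \eqref{eq:mob} and \eqref{eq:test} give
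$$
D(z)M(z)=-\Xi(z).
$$
If $D(\beta)\ne0$, then $-\Xi/D$ is the required extension. If $D(\beta)=0$, then by Lemma \ref{lem:D} the zero is simple and $\beta$ is an integer $k<n$. Since $\E|X|^{2k-1}<\infty$, \eqref{eq:cancel} shows that $\Xi(k)=0$. So $-\Xi/D$ is again holomorphic near $\beta$. This contradiction proves that $\beta=\infty$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:reg}(ii)}:
By Lemmas \ref{lem:rec} and \ref{lem:mom},
$$
\E\cosh(tX)=\sum_{j\ge0}\alpha_j\frac{(t^2/2)^j}{j!}\le\exp(c_*Lt^2/2).
$$
Thus the law of $X$ is determined by its moments. It is symmetric because its odd moments vanish, so $\E e^{tX}=\E\cosh(tX)$.

It remains to bound $L$, which we may assume to be positive. Choose $1\le k<n$ with $\alpha_k=L^k$. By H\"older's inequality and Lemma \ref{lem:rec},
$$
L^{k(n-1)}\le(\E X^{2k})^{n-1}\le(\E X^2)^{n-k}(\E X^{2n})^{k-1}
\le\alpha_1^{n-k}\big((2n-1)!!\,c_*^{\,n-1}L^n\big)^{k-1}.
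$$
Since $k(n-1)-n(k-1)=n-k\ge1$, the ratio $L/\alpha_1$ is bounded in terms of $n$ alone. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:reg}(iii)}:
By Lemma \ref{lem:rec}, the values $\alpha_1,\ldots,\alpha_{n-1}$ determine all moments, and hence the law. Under \eqref{eq:side}, they coincide with the values for the solution $\cN(0,\alpha_1)$. Conversely, a normal solution is centered by (ii), so it satisfies \eqref{eq:side}. \qed

\section{A characterization by a single moment condition}\label{sec:one}

Let $k_n(p)=\sum_{\nu\in\Pi_n}c_\nu p^{|\nu|}$ be the $n$th cumulant of a Bernoulli variable with mean $p$. We recall below that $k_n$ has exactly $n-2$ zeros in $(0,1)$. For $n\ge3$, consider the contaminated normal laws
\begin{equation}\label{eq:mix}
p\,\cN(0,v_1)+(1-p)\,\cN(0,v_2),\qquad v_1,v_2\ge0,\quad 0<p<1,\quad k_n(p)=0.
\end{equation}
The choice $v_1=v_2$ gives the centered normal laws.

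Let $\xi$ be a random variable with all moments finite and $\P(\xi\ne0)>0$. Put $s_0=1$, $s_j=\E(\xi^{2j})$, and $\rho_j=s_j/s_{j-1}$. By the Cauchy--Schwarz inequality, $\rho_j$ is non-decreasing. Our growth hypothesis is
\begin{equation}\label{eq:H}
\liminf_{x\to\infty}x^{-1/2}\log\Omega(x)=0,\qquad\text{where}\quad\Omega(x)=\sum_{j\ge1}\frac{x^j}{j!\,\rho_j}.
\end{equation}

\begin{theorem}\label{thm:one}
Let $n\ge3$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every admissible $R$, the laws \eqref{eq:mix} are solutions. If $n=3$, there are no others.
\item Let $R_m=r_m\xi_m$, where $r_1,\ldots,r_n$ are non-zero constants and $\xi_1,\ldots,\xi_n$ are independent copies of a variable $\xi$ as above that satisfies \eqref{eq:H}. Then the laws \eqref{eq:mix} are the only solutions. Consequently, a solution is normal if and only if $\E(X^4)=3(\E X^2)^2$.
\end{enumerate}
\end{theorem}

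\begin{example}\label{ex:weibull}
Since $\rho_j\ge s_j^{1/j}$, \eqref{eq:H} holds if $s_j\ge j^{cj^2}$ for some $c>1$ and all large $j$. Indeed, $\Omega$ is then an entire function of order at most $1/(1+c)<1/2$.

For instance, let $\xi=e^Y$, where $\P(Y>y)=\exp(-y^\gamma)$ for $y\ge0$ and $1<\gamma<2$. All moments of $\xi$ are finite. Taking $y=j^{1/(\gamma-1)}$ in the bound $s_j\ge\exp(2jy-y^\gamma)$ gives $s_j\ge\exp(j^{\gamma/(\gamma-1)})$, so \eqref{eq:H} holds. For $n=4$ we have $k_4(p)=p(1-p)(1-6p+6p^2)$. The solutions for these coefficients are then the mixtures of two centered normal laws with weights $(3\pm\sqrt3)/6$.
\end{example}

\begin{remark}\label{rem:generic}
Condition \eqref{eq:H} implies that
\begin{equation}\label{eq:limsup}
\limsup_{j\to\infty}\rho_j^{1/j}=\infty,
\end{equation}
since otherwise $\Omega(x)\ge e^{x/C}-1$. It therefore excludes light tails.

Nevertheless, it is generic in the sense of Baire. It holds if $s_j>\exp(j^4)$ for infinitely many $j$: for such $j$ we have $\rho_j\ge\exp(j^3)$, and splitting the series at its $j$th term gives $\Omega(j^3)\le e\rho_1^{-1}j^{3j}+1$. Give the laws with all moments finite the completely metrizable topology of weak convergence together with convergence of all absolute moments. Each $s_j$ is continuous, so the laws with $s_j>\exp(j^4)$ infinitely often form a $G_\delta$ set. This set is dense, as it contains every mixture that gives positive weight to the law in Example \ref{ex:weibull} with $\gamma=6/5$.
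\end{remark}

\subsection{Preliminaries}

The derivative $p(y)$ of $\log(1-p+pe^y)$ satisfies $p'(y)=p(y)(1-p(y))$ and $p(0)=p$. This gives the classical recursion
$$
k_1(p)=p,\qquad k_n(p)=p(1-p)\,k_{n-1}'(p).
$$
By Rolle's theorem and induction, for $n\ge2$ the polynomial $k_n$ has degree $n$ and has $n$ simple zeros: $0$, $1$, and $n-2$ points of $(0,1)$. In particular, $k_{n-1}$ and $k_n$ have no common zero in $(0,1)$.

Given a solution $X$, define a linear functional $\cT$ on $\C[v]$ by $\cT(v^j)=\alpha_j$, and put
$$
\kappa(f_1,\ldots,f_n)=\sum_{\nu\in\Pi_n}c_\nu\prod_{B\in\nu}\cT\Big(\prod_{m\in B}f_m\Big).
$$
This form is multilinear, and $\kappa(v^{j_1},\ldots,v^{j_n})=K_\alpha(\bj)$. Grouping the partitions by the block that contains $1$ shows that
\begin{equation}\label{eq:P}
\kappa(f,v,\ldots,v)=\cT(fP),\qquad f\in\C[v],
\end{equation}
for a monic polynomial $P$ of degree $n-1$. We also use the entire function
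$$
\phi(u)=\sum_{j\ge0}\alpha_j\frac{(-u)^j}{j!},
$$
which equals $\E\cos\big((2u)^{1/2}X\big)$ for $u\ge0$.

\begin{lemma}\label{lem:tensor}
Let $n\ge3$, and let $X$ be a solution for an admissible $R$. If $K_\alpha(\bj)=0$ for all $\bj\in\N^n$, then the law of $X$ has the form \eqref{eq:mix}.
\end{lemma}

\begin{proof}
By \eqref{eq:zero} and multilinearity, $\kappa$ vanishes identically. By \eqref{eq:P}, the ideal $\{g:\cT(fg)=0\text{ for all }f\}$ contains $P$. It does not contain $1$, so it is generated by a non-constant polynomial $P_0$.

Suppose that $P_0$ has a multiple zero $a$, and let $g=P_0/(v-a)$. Then $\cT(fg)=f(a)\cT(g)$ for all $f$. Since $g$ is not in the ideal, $\cT(g)\ne0$. But $g^2$ is in the ideal, so
$$
\kappa(g,\ldots,g)=(-1)^{n-1}(n-1)!\,\cT(g)^n\ne0,
$$
a contradiction. Hence $P_0$ has distinct zeros $v_1,\ldots,v_d$, and $\cT(f)=\sum_iw_if(v_i)$ with non-zero complex weights $w_i$ whose sum is $1$.

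Every function on $\{v_1,\ldots,v_d\}$ is the restriction of a polynomial. Taking all arguments of $\kappa$ equal to the indicator of one subset, we see that the total weight of each subset is a zero of $k_n$. Thus every $w_i$ is positive, $\cT$ is an expectation, and $\kappa$ is an ordinary joint cumulant.

Suppose that $d\ge3$. Then $w=w_1+w_2$ lies in $(0,1)$ and $k_n(w)=0$. Let $\chi$ be the indicator of $\{v_1,v_2\}$. Let $f$ equal $w_2$ at $v_1$, $-w_1$ at $v_2$, and $0$ at the other points. Since $\cT(f)=0$ and $f\chi=f$,
$$
\frac{\partial^2}{\partial s^2}\log\cT(e^{sf+y\chi})\Big|_{s=0}
=\frac{\cT(f^2)e^y}{1-w+we^y}
=\frac{\cT(f^2)}{w}\,\frac{\partial}{\partial y}\log(1-w+we^y).
$$
Differentiating $n-2$ times at $y=0$ gives
$$
0=\kappa(f,f,\chi,\ldots,\chi)=\cT(f^2)\,k_{n-1}(w)/w.
$$
As $\cT(f^2)>0$, this makes $w$ a common zero of $k_{n-1}$ and $k_n$, which is impossible.

If $d=1$ then $X$ is normal. If $d=2$ then $\phi(u)=w_1e^{-v_1u}+w_2e^{-v_2u}$. This function is real on $\R$. So either $v_1,v_2$ are real, or they are non-real conjugates and $w_1=w_2$. In the second case $\alpha_j=\Re(v_1^j)$ would be negative for some $j$. Hence $v_1,v_2$ are real, and they are nonnegative because $\phi$ is bounded on $[0,\infty)$.
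\end{proof}

The next lemma separates the individual terms of \eqref{eq:rec}. An \textit{exponential polynomial} is a finite sum $\sum_ip_i(k)z_i^k$, $k\in\N$, with polynomials $p_i$ and non-zero $z_i\in\C$.

\begin{lemma}\label{lem:sep}
Let $d\ge2$. Let $F:\N^d\to\C$ be symmetric, with $|F(\bj)|\le C^{|\bj|}$, and suppose that
\begin{equation}\label{eq:F}
\sum_{\bj\in\N^d,\ |\bj|=j}F(\bj)\prod_{i=1}^d\frac{s_{j_i}}{j_i!}=0,\qquad j\ge d.
\end{equation}
\begin{enumerate}[label=(\roman*),nosep]
\item There is a constant $C'$ such that $|F(k,1,\ldots,1)|\le C'^{\,k}/\rho_k$ for all $k\ge1$.
\item If \eqref{eq:limsup} holds and $F$ is an exponential polynomial in each variable, then $F\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\ge d-1$ and $k\ge1$, put
$$
F_r(k)=\sum_{\substack{j_2,\ldots,j_d\ge1\\j_2+\cdots+j_d=r}}F(k,j_2,\ldots,j_d)\prod_{i=2}^d\frac{s_{j_i}}{j_i!}.
$$
We claim that if $F_q\equiv0$ for $d-1\le q<r$, then there is a constant $C_r$ with
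\begin{equation}\label{eq:small}
|F_r(k)|\le C_r^k/\rho_k,\qquad k\ge1.
\end{equation}
It suffices to treat $k\ge r+2$. Take $j=k+r$ in \eqref{eq:F}. At most one entry of $\bj$ can be $k$ or larger. By symmetry, the terms that have such an entry total
$$
d\sum_{q=d-1}^r\frac{s_{j-q}}{(j-q)!}F_q(j-q)=d\,\frac{s_k}{k!}F_r(k).
$$
Each remaining $\bj$ is majorized by $(k-1,r+1,0,\ldots,0)$. Since $\log s_i$ is convex in $i$ and $s_0=1$, such a $\bj$ satisfies $\prod_is_{j_i}\le s_{k-1}s_{r+1}$. Also $\sum_{|\bj|=j}\prod_i1/j_i!\le d^j/j!\le d^j/k!$. Hence
$$
d\,s_k|F_r(k)|\le(Cd)^{k+r}s_{k-1}s_{r+1},
$$
which proves \eqref{eq:small}. The case $r=d-1$ is (i).

For (ii), suppose that some $F_r$ is not identically zero, and take the least such $r$. As $F_r$ is an exponential polynomial, it satisfies a linear recurrence, of some order $l$, whose companion matrix is invertible. Hence $\max_{0\le i<l}|F_r(k+i)|\ge\delta^k$ for some $\delta>0$ and all $k\ge1$. With \eqref{eq:small} and the monotonicity of $\rho_k$, this shows that $\rho_k^{1/k}$ is bounded, contrary to \eqref{eq:limsup}.

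Thus every $F_r$ vanishes. This says that, for each $k$, the function $F(k,\cdot)$ satisfies \eqref{eq:F} in $d-1$ variables. In one variable, \eqref{eq:F} states that the function is zero. So (ii) follows by induction on $d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

\noindent\textbf{Proof of Theorem \ref{thm:one}(i)}:
The first assertion is proved as in the case $p=\frac12$ of \cite[Theorem 4.1]{BR}. Let $V$ equal $v_1$ with probability $p$ and $v_2$ otherwise. Any function of $V$ is an affine function of a Bernoulli variable. Hence the joint cumulant of $f_1(V),\ldots,f_n(V)$ equals
\begin{equation}\label{eq:two}
k_n(p)\prod_{m=1}^n\big(f_m(v_1)-f_m(v_2)\big)=0.
\end{equation}
With $f_m(v)=\exp(-t^2S_mv/2)$, this cumulant is the left-hand side of \eqref{eq:main} conditional on $R$.

Now let $n=3$, so that $p=\frac12$, and let $X$ be any solution. Choose complex $v_1,v_2$ with $(v_1^j+v_2^j)/2=\alpha_j$ for $j=1,2$. By \eqref{eq:two}, which also holds for complex values, the sequence $(v_1^j+v_2^j)/2$ has $K\equiv0$ and so satisfies \eqref{eq:rec}. It equals $\alpha$ by Lemma \ref{lem:rec}, and Lemma \ref{lem:tensor} applies. \qed

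\medskip
\noindent\textbf{Proof of Theorem \ref{thm:one}(ii)}:
Let $X$ be a solution. By Section \ref{sec:reg}, $\alpha_j\le C^j$, and \eqref{eq:rec} holds with $b(\bj)=\prod_mr_m^{2j_m}s_{j_m}/j_m!$. Define
$$
F(\bj)=K_\alpha(\bj)\sum_{\sigma}\prod_{m=1}^nr_{\sigma(m)}^{2j_m},
$$
where $\sigma$ runs over the permutations of $[n]$. Since $K_\alpha$ is symmetric, $F$ satisfies the hypotheses of Lemma \ref{lem:sep}(i) with $d=n$. The sum over $\sigma$ is at least $\prod_mr_m^{2j_m}>0$, so
\begin{equation}\label{eq:Ksmall}
|K_\alpha(k,1,\ldots,1)|\le C^k/\rho_k,\qquad k\ge1.
\end{equation}

We now show that the left-hand side of \eqref{eq:Ksmall} is zero. By \eqref{eq:P} and \eqref{eq:zero},
$$
g(u):=P\Big(\!-\frac{\mathrm{d}}{\mathrm{d}u}\Big)\phi(u)=\sum_{k\ge1}K_\alpha(k,1,\ldots,1)\frac{(-u)^k}{k!}.
$$
Thus $|g(u)|\le\Omega(C|u|)$ on $\C$. Each derivative of $\cos(u^{1/2})$ is bounded on $[0,\infty)$, and $X$ has all moments. So each derivative of $\phi$ is bounded there, and $|g(z^2)|\le C_0$ for real $z$, for some $C_0\ge1$.

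Fix a non-real $z$, and consider the upper or lower half-disc of large radius $r$ that contains it. The harmonic measure of the semicircle at $z$ is $O(1/r)$. The two-constants theorem gives
$$
\log|g(z^2)|\le\log C_0+O(1/r)\log\Omega(Cr^2).
$$
By \eqref{eq:H}, the last term tends to $0$ along a sequence of radii. Hence $g$ is bounded on $\C$, and $g\equiv g(0)=0$.

Write $P(v)=v^lP_1(v)$ with $P_1(0)\ne0$. Since $g\equiv0$, the function $P_1(-\mathrm{d}/\mathrm{d}u)\phi$ is a polynomial. It is bounded on $[0,\infty)$, hence constant. Therefore $\cT(v^kP_1)=0$ for all $k\ge1$. This is a linear recurrence whose characteristic roots are non-zero, so $(\alpha_k)_{k\ge1}$ is an exponential polynomial.

It follows that $F$ is an exponential polynomial in each variable. By Lemma \ref{lem:sep}(ii), $F\equiv0$, and so $K_\alpha\equiv0$. By Lemma \ref{lem:tensor}, the law of $X$ has the form \eqref{eq:mix}. For that law,
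$$
\E(X^4)-3(\E X^2)^2=3p(1-p)(v_1-v_2)^2,
$$
which proves the last assertion. \qed

\section{Coefficients for which all the conditions are needed}\label{sec:all}

In this section $n\ge3$ and
\begin{equation}\label{eq:ray}
R_m=4^{1-m}\xi_m,\qquad m=1,\ldots,n,
\end{equation}
where the $\xi_m$ are independent positive variables and each $\xi_m^2$ has the standard exponential law. Thus $S_m$ is exponential with mean $\lambda_m=16^{1-m}$.

\begin{theorem}\label{thm:all}
Let $n\ge3$, let $R$ be given by \eqref{eq:ray}, and let $J$ be any set of $n-2$ positive integers. Then \eqref{eq:main} has a non-normal solution $X$ such that
$$
\E(X^{2j})=(2j-1)!!,\qquad j\in J.
$$
It can be chosen with a positive continuous density, and arbitrarily close to $\cN(0,1)$ in total variation.
\end{theorem}

\begin{example}
Taking $1\in J$, we see that for these coefficients no $n-3$ of the conditions $\alpha_j=\alpha_1^j$, $j\ge2$, imply normality. In particular, none of the conditions \eqref{eq:side} can be deleted from Theorem \ref{thm:reg}(iii). For $n\ge4$, the choice $J\supseteq\{1,2\}$ shows that \eqref{eq:H} cannot be deleted from Theorem \ref{thm:one}(ii).
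\end{example}

\subsection{Preliminaries}

We first construct the candidate moments.

\begin{lemma}\label{lem:curve}
Let $Q(x)=x\prod_{j\in J}(x-j)$. There are solutions $\alpha(\tau)$ of \eqref{eq:rec}, holomorphic for $\tau$ in a disc about $0$ and real for real $\tau$, such that
$$
\alpha_j(0)=1,\qquad\alpha_j'(0)=Q(j),\qquad|\alpha_j(\tau)|\le C^j\qquad(j\ge0),
$$
and $\alpha_j(\tau)\equiv1$ for $j\in J$.
\end{lemma}

\begin{proof}
Regard each $\alpha_j$ as a polynomial in $(\alpha_1,\ldots,\alpha_{n-1})$. At $(1,\ldots,1)$, all $\alpha_j$ equal $1$. By \eqref{eq:mob}, their derivatives $\dot\alpha_j$ in any direction at that point satisfy
$$
\sum_{\bj\in\N^n,\ |\bj|=j}b(\bj)\sum_{A\ne\emptyset}(-1)^{n-|A|}\dot\alpha_{j_A}=0,\qquad j\ge n,
$$
and this determines them from $\dot\alpha_1,\ldots,\dot\alpha_{n-1}$. Let $q$ be a polynomial of degree less than $n$ with $q(0)=0$. Then $\dot\alpha_j=q(j)$ solves these equations, since the inner sum is an $n$th difference of $q$. By interpolation, every solution is of this form.

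Fix $j_0\in\N\setminus J$. Such a $q$ is determined by its values on $J\cup\{j_0\}$. Hence the map $(\alpha_1,\ldots,\alpha_{n-1})\mapsto(\alpha_j)_{j\in J\cup\{j_0\}}$ is locally biholomorphic at $(1,\ldots,1)$. Take the local inverse image of the line $\tau\mapsto(1+\tau Q(j))_{j\in J\cup\{j_0\}}$. The bound follows from Lemma \ref{lem:rec}.
\end{proof}

Put $G_\tau(x)=\sum_{j\ge0}\alpha_j(\tau)x^j$, so that $G_0(x)=1/(1-x)$. For non-empty $B\subseteq[n]$ we have the partial fraction expansion
\begin{equation}\label{eq:pf}
\prod_{m\in B}\frac1{1-\lambda_mx}=\sum_{m\in B}\frac{\gamma_{B,m}}{1-\lambda_mx},\qquad
\gamma_{B,m}=\prod_{i\in B\setminus\{m\}}\frac1{1-\lambda_i/\lambda_m}.
\end{equation}
Let $\ell_B(y)=\sum_{m\in B}\gamma_{B,m}y_m$. Define polynomials $\Delta$ and $N$ in $y_2,\ldots,y_n$ by
\begin{equation}\label{eq:DN}
\sum_{\nu\in\Pi_n}c_\nu\prod_{B\in\nu}\ell_B(y)=y_1\Delta-N.
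\end{equation}
Denote by $\Delta_\tau(x)$ and $N_\tau(x)$ their values at $y_m=G_\tau(\lambda_mx)$. For these $y_m$, comparison of coefficients in \eqref{eq:pf} gives
$$
\ell_B(y)=\sum_{j_m\ge0,\ m\in B}\alpha_{j_B}(\tau)\prod_{m\in B}(\lambda_mx)^{j_m}.
$$
Since $b(\bj)=\prod_m\lambda_m^{j_m}$, equations \eqref{eq:zero} and \eqref{eq:rec} show that, for small $x$,
\begin{equation}\label{eq:poincare}
G_\tau(x)\,\Delta_\tau(x)=N_\tau(x).
\end{equation}

We need two properties of this equation. First, at $\tau=0$ we have $\ell_B(y)=\prod_{m\in B}y_m$. Group the partitions in \eqref{eq:DN} by the block that contains $1$, and apply the first identity in \eqref{eq:mob} to its complement. This gives
\begin{equation}\label{eq:D0}
\Delta_0(x)=\prod_{m=2}^n\Big(\frac1{1-\lambda_m}-\frac1{1-\lambda_mx}\Big)=h(x)(1-x)^{n-1},
\end{equation}
where $h(x)=\prod_{m=2}^n\lambda_m/\big((1-\lambda_m)(1-\lambda_mx)\big)$.

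Second, write $\gamma_m=\gamma_{[n],m}$. The constant term of $\Delta$ is $\gamma_1\ge1$. The polynomial $N$ has no constant term, and its linear part is $-\sum_{m\ge2}\gamma_my_m$. Since $\prod_{i\ge1}(1-16^{-i})\ge14/15$, we have $|\gamma_m|\le(15/14)^2\,16^{-m(m-1)/2}$. Therefore
$$
\sum_{m=2}^n\frac{|\gamma_m|}{\gamma_1}\lambda_m^{-3/4}\le\Big(\frac{15}{14}\Big)^2\sum_{m\ge2}2^{-(m-1)(2m-3)}<1.
$$
Hence there is $\eta>0$ such that
\begin{equation}\label{eq:contract}
\Delta\ne0\quad\text{and}\quad|N/\Delta|\le\max_{m\ge2}\lambda_m^{3/4}|y_m|
\qquad\text{whenever }\max_{m\ge2}|y_m|\le\eta.
\end{equation}

Let $\Sigma=\{x\ne0:|\arg x|>\pi/5\}$, with $\arg x\in(-\pi,\pi]$. From now on, $\omega$ ranges over the $(n-1)$th roots of unity.

\begin{lemma}\label{lem:cont}
Let $\tau=\epsilon^{n-1}/(n-1)!$ with $\epsilon>0$ small. Then $G_\tau$ extends meromorphically to $\Sigma\cup\{|x|<8\}$ and satisfies \eqref{eq:poincare} there. Moreover, as $\epsilon\to0$:
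\begin{enumerate}[label=(\roman*),nosep]
\item $G_\tau\to G_0$ uniformly on bounded subsets of $\Sigma$ and on the circle $|x|=4$.
\item $|G_\tau(x)|\le C(1+|x|)^{-3/4}$ on $\Sigma$, with $C$ independent of $\epsilon$.
\item In $\Sigma\cup\{|x|\le4\}$, the function $G_\tau$ has exactly $n-1$ poles, $x_\omega=1-\epsilon(\omega+o(1))$. Their principal parts are $w_\omega/(1-x/x_\omega)$, where $w_\omega\to1/(n-1)$. The pole $x_1$ is real.
\end{enumerate}
\end{lemma}

\begin{proof}
For the moment let $\tau$ be complex. Consider the star-shaped domains
$$
U_r=\{|x|<r\}\cap\big(\Sigma\cup\{|x|<\tfrac12\}\big).
$$
We claim that for every $r$ there is $\tau_r>0$ such that $G_\tau(x)$ extends to a bounded holomorphic function on $\{|\tau|<\tau_r\}\times U_r$. For small $r$ this follows from Lemma \ref{lem:curve}. Suppose that it holds for $r$. By Schwarz's lemma, $G_\tau=G_0+O(\tau)$ uniformly on $U_r$. Since $\lambda_mU_{16r}\subseteq U_r$ for $m\ge2$, the functions $N_\tau$ and $\Delta_\tau$ are bounded and holomorphic on $U_{16r}$, and $\Delta_\tau=\Delta_0+O(\tau)$ there. By \eqref{eq:D0}, $|\Delta_0|$ is bounded away from $0$ on $U_{16r}$. So, for small $\tau$, the quotient $N_\tau/\Delta_\tau$ gives the extension to $U_{16r}$. This proves the claim and the first part of (i).

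Fix $r_0\ge2$ so large that $|G_0(x)|\le\frac12\eta(r_0/|x|)^{3/4}$ for $|x|\ge r_0$. For all small $\tau$, the bound
\begin{equation}\label{eq:decay}
|G_\tau(x)|\le\eta\,(r_0/|x|)^{3/4}
\end{equation}
holds for $x\in\Sigma$ with $r_0\le|x|<2r_0/\lambda_n$. Fix such a $\tau$. Suppose that, for some $r\ge2r_0/\lambda_n$, the function $G_\tau$ is holomorphic on $U_r$ and satisfies \eqref{eq:decay} there for $|x|\ge r_0$. If $x\in\Sigma$ and $r_0/\lambda_n<|x|<16r$, then $r_0<|\lambda_mx|<r$ for all $m\ge2$. By \eqref{eq:contract}, $N_\tau/\Delta_\tau$ is holomorphic at $x$ and satisfies the bound in \eqref{eq:decay}. Induction extends $G_\tau$ holomorphically to all of $\Sigma$ and proves (ii).

By the claim for $r=\frac12$, the functions $\Delta_\tau(x)$ and $N_\tau(x)$ are jointly holomorphic for small $\tau$ and $|x|<8$. Their quotient continues $G_\tau$ meromorphically to that disc. Since $\Delta_0\ne0$ on $|x|=4$, the rest of (i) follows. By Rouch\'e's theorem, $\Delta_\tau$ has exactly $n-1$ zeros in $|x|\le4$.

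To locate these zeros, let a dot denote $\partial/\partial\tau$ at $\tau=0$. The function $\dot G(x)=\sum_jQ(j)x^j$ is rational. Since $Q$ is monic of degree $n-1$, we have $(1-x)^n\dot G(x)\to(n-1)!$ as $x\to1$. By \eqref{eq:poincare},
$$
\dot G\,\Delta_0+G_0\,\dot\Delta=\dot N
$$
near $x=0$, and hence for all $|x|<8$, $x\ne1$. Multiplying by $1-x$ and letting $x\to1$ gives $\dot\Delta(1)=-(n-1)!\,h(1)$. Also $N_0(x)=h(x)(1-x)^{n-2}$. For $\tau=\epsilon^{n-1}/(n-1)!$ we therefore have, locally uniformly in $\zeta\in\C$,
$$
\epsilon^{1-n}\Delta_\tau(1-\epsilon\zeta)\to h(1)(\zeta^{n-1}-1),\qquad
\epsilon^{2-n}N_\tau(1-\epsilon\zeta)\to h(1)\zeta^{n-2}.
$$
By Hurwitz's theorem, the $n-1$ zeros are simple and have the stated form. Away from the roots of unity,
$$
\epsilon\,G_\tau(1-\epsilon\zeta)\to\frac{\zeta^{n-2}}{\zeta^{n-1}-1}=\frac1{n-1}\sum_\omega\frac1{\zeta-\omega}.
$$
The residue of the left-hand side near $\omega$ is $w_\omega x_\omega$, so $w_\omega\to1/(n-1)$. Finally, $G_\tau$ has real Maclaurin coefficients. Its poles are thus permuted by conjugation, and $x_1$ must be real.
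\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

We represent $\alpha(\tau)$ by a mixture of normal densities with complex variances and weights, and then show that the mixture is positive. Let
$$
H_\tau(x)=G_\tau(x)-\sum_\omega\frac{w_\omega}{1-x/x_\omega}.
$$
By Lemma \ref{lem:cont}, $H_\tau$ is holomorphic on $\Sigma\cup\{|x|<4\}$, and $|H_\tau(x)|\le C(1+|x|)^{-3/4}$ on $\Sigma$. As $\epsilon\to0$, it tends to $0$ on $\Sigma$ and uniformly on $|x|=4$. By the maximum principle, it also tends to $0$ uniformly on $|x|\le4$.

Let $\Gamma$ be the positively oriented boundary of the domain $\{|x|<3\}\cup\{|\arg x|>\pi/4\}$. On $\Gamma$ we have $\Re z>2$ and $|z|\le\sqrt2\,\Re z$. Define the complex measure
$$
\mu(\mathrm{d}z)=\sum_\omega w_\omega\delta_{x_\omega}(\mathrm{d}z)+\frac{H_\tau(z)}{2\pi\ii z}\dd z\Big|_\Gamma.
$$
It is finite, and dominated convergence gives
\begin{equation}\label{eq:tail}
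\int_\Gamma|z|^{1/2}\,|\mu|(\mathrm{d}z)\to0\qquad\text{as }\epsilon\to0.
\end{equation}
Since $H_\tau$ tends to $0$ at infinity in the domain, Cauchy's formula gives, at every point $x$ of the domain other than the poles,
\begin{equation}\label{eq:cauchy}
G_\tau(x)=\int\frac{\mu(\mathrm{d}z)}{1-x/z}.
\end{equation}
In particular, $\int z^{-j}\mu(\mathrm{d}z)=\alpha_j(\tau)$ for $j\ge0$. Using the principal square root, put
$$
f(y)=(2\pi)^{-1/2}\int z^{1/2}e^{-zy^2/2}\,\mu(\mathrm{d}z),\qquad y\in\R.
$$
This function is continuous and even. It is real because $\mu(\overline{A})=\overline{\mu(A)}$, where the bar denotes complex conjugation.

To prove positivity, set $s=\epsilon y^2/2$. Since $\Re z>x_1$ on $\Gamma$, \eqref{eq:tail} gives, uniformly in $y$,
$$
(2\pi)^{1/2}e^{x_1y^2/2}f(y)=\sum_\omega w_\omega x_\omega^{1/2}\exp\Big(\frac{x_1-x_\omega}{\epsilon}\,s\Big)+o(1).
$$
For $\omega=1$ the exponent is exactly $0$. For $\omega\ne1$, the quotient $(x_1-x_\omega)/\epsilon$ tends to $\omega-1$, which has negative real part. So the right-hand side converges, uniformly in $s\ge0$, to
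$$
\frac1{n-1}\sum_\omega e^{(\omega-1)s}=e^{-s}\sum_{k\ge0}\frac{s^{k(n-1)}}{(k(n-1))!}.
$$
This function is positive and continuous on $[0,\infty)$ and tends to $1/(n-1)$ at infinity. It is therefore bounded away from $0$. Hence $f>0$ on all of $\R$ when $\epsilon$ is small.

On the support of $\mu$ we have $|z|\le\sqrt2\,\Re z$, and $|z|$ is bounded away from $0$. Fubini's theorem therefore gives
$$
\int_\R y^{2j}f(y)\dd y=(2j-1)!!\,\alpha_j(\tau),\qquad
\int_\R e^{\ii ty}f(y)\dd y=\int e^{-t^2/(2z)}\mu(\mathrm{d}z).
$$
Thus $f$ is a probability density. By Lemma \ref{lem:curve}, a variable $X$ with this density has the required moments. It is not normal, since $G_\tau$ has $n-1\ge2$ poles, whereas the generating function for $\cN(0,v)$ is $1/(1-vx)$. As $\epsilon\to0$, $f$ tends pointwise to the standard normal density, so Scheff\'e's lemma gives convergence in total variation.

It remains to verify \eqref{eq:main}. Let $t\in\R$, $x=-t^2/2$, and $y_m=G_\tau(\lambda_mx)$. By Fubini's theorem, \eqref{eq:pf}, and \eqref{eq:cauchy},
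$$
\E\psi(tS_B^{1/2})=\int\prod_{m\in B}\frac1{1-\lambda_mx/z}\,\mu(\mathrm{d}z)=\ell_B(y).
$$
The $S_B$ belonging to disjoint blocks are independent. So, by \eqref{eq:DN}, the left-hand side of \eqref{eq:main} equals $G_\tau(x)\Delta_\tau(x)-N_\tau(x)$. This is $0$ by Lemma \ref{lem:cont}. \qed

\section{Concluding remarks and open problems}\label{sec:end}

For $n\ge3$ and admissible $R$, let $\mathfrak{m}(R)$ be the least number of conditions $\alpha_j=\alpha_1^j$ that force a solution of \eqref{eq:main} to be normal. Theorems \ref{thm:reg} and \ref{thm:one}(i) give
$$
1\le\mathfrak{m}(R)\le n-2.
$$
Theorems \ref{thm:one}(ii) and \ref{thm:all} show that both bounds are attained for every $n\ge3$, already by independent coefficients that differ only in scale. We do not know whether intermediate values occur.

For $n\ge4$, our results do not determine $\mathfrak{m}(R)$ for constant, normal, or lognormal coefficients, all of which violate \eqref{eq:limsup}. The lognormal case is of particular interest, because its tail corresponds to the endpoint $\gamma=2$ in Example \ref{ex:weibull}.

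The extension to non-Gaussian stable laws, proposed in \cite{BR}, is not treated here. Our proofs rely on the solutions being determined by their moments, so that problem will need a different method.

\end{document}
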